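# Black-Box Distribution Compression Takes $n\log^2 n$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress++ (Shetty, Dwivedi, and Mackey, 2022) uses a quadratic-time halving algorithm to summarize $n$ points by $\sqrt n$ points, losing only a constant factor in the error guarantee. It runs in $O(n\log^2 n)$ time for a single integrand and in $O(n\log^3 n)$ time for maximum mean discrepancy, and its authors asked whether one can go faster. We settle this question for all procedures that, like Compress++, learn about the data only by calling the halving algorithm. The optimal runtime is $\Theta(n\log^2 n)$ for both error measures. The lower bound allows adaptive and overlapping calls, signed output weights, and unlimited side computation. More generally, we determine the minimax error up to constants, as a function of input size, output size, and time budget, for halving algorithms with power-law runtime and error. We also show that deep recursion is necessary: with a constant number of rounds of calls, the runtime is $\widetilde\Omega(n^{4/3})$.

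## 1 Introduction

A random subsample of $m$ points integrates a bounded function with error of order $m^{-1/2}$. Kernel thinning (Dwivedi and Mackey, 2021) brings this close to $m^{-1}$ for functions in a reproducing kernel Hilbert space, at a cost quadratic in the input size. Shetty et al. (2022) removed most of that cost by arranging many small halving steps in a tree. Their meta-procedures, Compress and Compress++, never look inside the halving algorithm, so they can accelerate any method with a suitable error guarantee.

Shetty et al. closed by asking whether significantly faster thinning is possible, and called for lower bounds that relate error to computation. A tree is only one way to use a halving algorithm. One could also halve overlapping sets, revisit discarded points, infer the integrand from the answers, and fit the output weights by least squares. We show that, in the worst case, all such strategies gain at most a constant factor over a well-tuned tree.

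**Problem setup** We are given $n$ points and an algorithm Halve that halves any $\ell$ of them in time $\ell^\tau$ with error $\ell^{-\alpha}$. We may spend total time $T$ on calls to Halve and must return at most $m$ points. We measure quality by the integration error for one function or by the kernel maximum mean discrepancy (MMD).

**Our contributions** We determine the optimal error for all $\tau>1$ and $\alpha\in(\frac12,1]$. In the central case $(\alpha,\tau)=(1,2)$ it is

$$\frac1m+\frac{\log(2\min(n,T)/m)}{\sqrt T}$$

up to universal constants. For $\alpha=1$ and $m=\sqrt n$, the consequences are as follows.

| Quantity | Shetty et al. (2022) | This work |
|---|---|---|
| Time for $O(n^{-1/2})$ integration error, $\tau=2$ | $O(n\log^2 n)$ | $\Theta(n\log^2 n)$ |
| Time for $O(n^{-1/2})$ MMD, $\tau=2$ | $O(n\log^3 n)$ | $\Theta(n\log^2 n)$ |
| Time for $O(n^{-1/2})$ MMD, $\tau>2$ | $O(n^{\tau/2}\log^\tau n)$ | $\Theta(n^{\tau/2})$ |
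| Integration error in time $n\log n$, $\tau=2$ | $O(\sqrt{\log n/n})$ | $\Theta(\sqrt{\log n/n})$ |
| Rounds for $\widetilde O(n^{-1/2})$ error in $\widetilde O(n)$ time, $\tau=2$ | $O(\log n)$ | $\Theta(\log n)$ |

The closest earlier lower bounds limit error in terms of the sample size (Tolstikhin et al., 2017) or the coreset size (Phillips and Tai, 2020; Carrell et al., 2025). They account for the term $1/m$ but do not involve runtime. Later uses of Compress, including GS-Compress (Carrell et al., 2025) and the streaming procedure Express (Gong et al., 2026), retain its $\sqrt{\log}$ inflation of the sub-Gaussian parameter.

Our main contribution is the lower bound. The matching upper bound combines Compress with the budget allocation of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008) and a martingale argument of Pinelis (1994). We define the model in Sec. 2, state the lower and upper bounds in Secs. 3 and 4, and discuss their scope in Sec. 5. The appendices contain the proofs.

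**Notation** We identify the input points with $[n]=\{1,\dots,n\}$ and functions on them with vectors in $\mathbb R^n$. The empirical distribution of a sequence $\mathcal S$ is $\mathbb P_{\mathcal S}$, and $\mathbb P_{\rm in}=\mathbb P_{[n]}$. Kernels satisfy $\mathbf k(x,x)\le1$, and $\mathrm{MMD}_{\mathbf k}(\mathbb P,\mathbb P')=\sup_{\|f\|_{\mathbf k}\le1}|\mathbb Pf-\mathbb P'f|$. The positive constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $(\alpha,\tau)$. In all theorems, $n$ and $m$ are powers of two, $n\ge4m$, and $T\ge m$.

## 2 Halving Algorithms and Meta-procedures

One definition covers both error measures.

**Definition 1 (Accuracy).** An algorithm with input $\mathcal S$ and output $\mathbb P_{\rm out}$ is *$\nu$-accurate* for $\mathbf k$ if

$$\mathbb E\big[\cosh(\lambda\,\mathrm{MMD}_{\mathbf k}(\mathbb P_{\mathcal S},\mathbb P_{\rm out}))\mid\mathcal S\big]\le e^{\lambda^2\nu^2/2}\quad\text{for all }\lambda\in\mathbb R.$$

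A *halving algorithm of rate $\alpha$* returns half of any sequence of even length $\ell$ and is $\ell^{-\alpha}$-accurate. To *symmetrize* it is to return its output or the complementary half according to a fair coin.

**Remark 1 (Relation to earlier guarantees).** For the kernel $\mathbf k_f(x,y)=f(x)f(y)$, the MMD is the absolute integration error of $f$. For a symmetrized halving algorithm, Def. 1 is then exactly the $f$-sub-Gaussian condition of Shetty et al.

For a general kernel, their condition is $\Pr[\mathrm{MMD}\ge a+v\sqrt t]\le e^{-t}$ for all $t\ge0$. It gives $\mathbb E\,\mathrm{MMD}^{2q}\le(a+v)^{2q}q!$, and hence $(a+v)$-accuracy, since $q!/(2q)!\le1/(2^qq!)$. Conversely, Chernoff's bound turns $\nu$-accuracy into their condition with $a=v=\sqrt2\,\nu$. Letting $\lambda\to0$ in Def. 1 also gives $\mathbb E\,\mathrm{MMD}^2\le\nu^2$.

**Example 1 (Known halving algorithms).** Fix $f$ with $\|f\|_{\mathbf k}\le1$. With high probability, kernel halving has $(\alpha,\tau)=(1,2)$ for $\mathbf k_f$, up to a $\sqrt{\log}$ factor in error. Gram–Schmidt halving has $(\alpha,\tau)=(1,3)$ up to constants (Carrell et al., 2025, Tab. 1).

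**Definition 2 (Meta-procedure).** An *$(n,m,T)$ meta-procedure* is a randomized algorithm whose only access to the kernel is through Halve.

- It may adaptively call Halve on any even-length sequences of input points, with repetitions allowed. Each call uses fresh randomness.
- A call of length $\ell$ costs $\ell^\tau$, and the total cost is at most $T$. All other computation is free.
- It returns $\mathbb P_{\rm out}=\sum_xw(x)\delta_x$, where the real weights $w(x)$ sum to one and at most $m$ of them are nonzero.

**Example 2 (Known meta-procedures).** Def. 2 includes merge-reduce (Chazelle and Matoušek, 1996), Compress, and Express. Compress++ also calls an algorithm Thin that reduces $\ell$ points to $\ell'$. By Lem. 4 below, repeated halving provides such an algorithm with cost $O(\ell^\tau)$ and accuracy $O(\ell'^{-\alpha})$. Access to a black box with these guarantees therefore changes our runtime lower bound by only a constant factor.

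## 3 Lower Bounds

### 3.1 Error and runtime

Define

$$N_*=\min(n,T),\qquad\gamma=\frac{2\alpha-1}{\tau-1},\qquad\psi(N)=\frac1N\Big(\frac NT\Big)^{\gamma}.$$

The quantity $\psi(N)$ is the squared error of halving $N$ points once, in equal blocks whose size exhausts the budget. Set

$$\Delta^2=\begin{cases}\psi(m)&\text{if }\tau>2\alpha,\\ \log^2(2N_*/m)\,/\,T&\text{if }\tau=2\alpha,\\ \psi(N_*)&\text{if }\tau<2\alpha.\end{cases}$$

**Theorem 1 (Lower bound for all meta-procedures).** Let $\alpha\in(\frac12,1]$ and $\tau>1$. For every $(n,m,T)$ meta-procedure there are a function $f:[n]\to[-1,1]$ and a halving algorithm of rate $\alpha$ for $\mathbf k_f$ such that, with probability at least $3/4$,

$$\mathrm{MMD}_{\mathbf k_f}(\mathbb P_{\rm in},\mathbb P_{\rm out})=|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|\ \ge\ c\,(m^{-\alpha}+\Delta).$$

The main case is $\tau=2\alpha$. For a tree with $J$ levels, each level has a constant product of cost and squared error, so Cauchy–Schwarz gives total squared error at least of order $J^2/T$. A general meta-procedure has no levels, and the proof in App. B must construct them after the run has ended.

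Starting from the output points, we repeatedly absorb the calls whose answers correlate with the sets collected so far. Answers to different calls are nearly orthogonal, even when their inputs are chosen adaptively. The sets therefore grow at most geometrically, and the process lasts for $J\asymp\log(N_*/m)$ steps. Averaging their indicators gives a perturbation of $f$ that shifts the integration error but is hard to detect from the answers.

**Remark 2 (Compress is optimal at every oversampling level).** Let $(\alpha,\tau)=(1,2)$. With oversampling parameter $\mathfrak g$, Compress returns $m=2^{\mathfrak g}\sqrt n$ points. By Shetty et al. (2022, Thm. 1), its cost is $T=4m^2\log_2(n/m)$ and its sub-Gaussian parameter is $\log_2(n/m)/\sqrt T$. This matches Thm. 1 for every $\mathfrak g$ with $m\le n/4$. In particular, the $\sqrt{\log n}$ error inflation at $\mathfrak g=0$ is unavoidable in $O(n\log n)$ time.

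**Remark 3 (Logarithmic factors in the guarantee).** Let $(\alpha,\tau)=(1,2)$, $m=\sqrt n$, and $T\ge n$, with $n$ large. The functions constructed in App. B then satisfy $\|f\|_\infty\le n^{-1/5}$. If Halve promises only accuracy $B/\ell$ with $1\le B\le n^{1/5}$, we may replace $f$ by $Bf$, which multiplies the lower bound by $B$. Our conclusions about relative error thus also hold for guarantees of the kernel halving type, where $B\asymp\sqrt{\log n}$.

### 3.2 Rounds of adaptivity

A meta-procedure uses *$R$ rounds* if its Halve calls form $R$ batches, and the inputs of each batch depend only on the answers to earlier batches. One round suffices when time is unlimited, since every possible call can be made in advance. The next result, proved in App. C, shows that shallow procedures must pay a polynomial price.

**Theorem 2 (Lower bound for shallow meta-procedures).** Let $(\alpha,\tau)=(1,2)$, $n\le T\le n^2$, and $2^R\le c\sqrt n$. For every $(n,\sqrt n,T)$ meta-procedure with $R$ rounds, there are $f$ and Halve as in Thm. 1 such that, with probability at least $3/4$,

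$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|^2\ \ge\ \frac{c}{\sqrt T\,(2^R\sqrt n)^{2/3}\log^{4/3}n}.$$

**Remark 4 (The depth of Compress is necessary).** Error $\widetilde O(n^{-1/2})$ requires $T=\widetilde\Omega((n/2^R)^{4/3})$. Near-linear time therefore requires $R\ge\frac14\log_2n-O(\log\log n)$. Compress uses $\frac12\log_2n$ rounds.

## 4 A Matching Meta-procedure

To attain Thm. 1, it is enough to retune the block sizes of Compress. A *coin-flip level* pairs consecutive points and keeps a random member of each pair. It makes no call to Halve.

> **Algorithm 1: Budgeted Compress**
>
> Set $N_j=2^jm$ and $J=\lfloor\log_2(N_*/m)\rfloor$.
>
> For $j\in[J]$, choose shares $\beta_j\propto\psi(N_j)^{1/(1+\gamma)}$ that sum to one, and set $L_j=(\beta_jT/N_j)^{1/(\tau-1)}$.
>
> For $j=\log_2(n/m),\dots,1$, halve the current $N_j$ points:
> - If $j>J$ or $L_j<2$, use a coin-flip level.
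> - Otherwise apply symmetrized Halve to disjoint blocks of size $\ell_j$, the largest power of two not exceeding $\min(L_j,N_j)$.
>
> Return the remaining $m$ points with equal weights.

The levels $j>J$ amount to drawing one point from each of $N_J$ strata. The work outside Halve is therefore $O(T)$.

**Theorem 3 (Error and runtime of Budgeted Compress).** For every kernel and every halving algorithm of rate $\alpha$, Alg. 1 costs at most $T$ and is $C(m^{-\alpha}+\Delta)$-accurate.

The proof is in App. D. Together, Thms. 1 and 3 give the full trade-off.

**Corollary 1 (Minimax error).** Over all $(n,m,T)$ meta-procedures, the minimax root-mean-square error is $\asymp m^{-\alpha}+\Delta$, both for a single bounded integrand and for MMD. For $\alpha=1$ and $m=\sqrt n$, the budget needed for error $O(n^{-1/2})$ is

$$\Theta(n)\ \text{ if }\tau<2,\qquad\Theta(n\log^2n)\ \text{ if }\tau=2,\qquad\Theta(n^{\tau/2})\ \text{ if }\tau>2.$$

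**Remark 5 (Compress++ needs less oversampling for MMD).** Let $(\alpha,\tau)=(1,2)$. By Lem. 4, the error formula in Rem. 2 also holds for MMD. Hence Compress++ with $4^{\mathfrak g}\asymp\log n$ already attains $O(n^{-1/2})$ MMD in the optimal $O(n\log^2n)$ time. The third logarithm in the original analysis comes from the dimension factor in a matrix concentration inequality.

## 5 Discussion and Conclusions

A tree of halving steps is an optimal way to use a black-box halving algorithm. Of the three logarithms in the MMD runtime of Compress++, exactly one can be removed.

Our lower bounds are worst-case over halving algorithms with a given guarantee. They do not cover methods that evaluate the kernel directly, use the coordinates of the points, or exploit the internals of a particular halving algorithm. Any asymptotically faster method must use additional information of this kind. We leave open whether $\Omega(n\log^2n)$ kernel evaluations are needed to match an $O(1/\ell)$ MMD halving guarantee when kernel access is unrestricted.

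## A The Hard Instances

### A.1 A halving algorithm that reveals little

Fix a threshold $K\ge1$ and set

$$b=\frac{K^{1/2-\alpha}}{100},\qquad s(\ell)=\frac{\ell^{1-\alpha}}{50},\qquad\varphi(y)=e^{-y^2/2}.$$

For $f\in[-b,b]^n$, the algorithm $\mathrm{Halve}_f$ processes a sequence $\mathcal S$ in three steps.

1. While some point occurs twice, remove two copies and output one of them. Pair the remaining $\ell$ distinct points in order of appearance.
2. Call $\sigma\in\{-1,0,1\}^n$ a *signing* if it gives the two points of each pair opposite nonzero signs and vanishes elsewhere. If $\ell<K$, draw a uniform signing. If $\ell\ge K$, draw a signing with probability proportional to $\varphi(\langle\sigma,f\rangle/s(\ell))$, and say that the call is *informative*.
3. Also output the points with $\sigma(x)=1$.

The integration error of the call is $-\langle\sigma,f\rangle/|\mathcal S|$. For an informative call, let $Z(f)$ be the mean of $\varphi(\langle\sigma,f\rangle/s(\ell))$ over uniform signings.

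Step 2 is a smooth form of rerandomization (Morgan and Rubin, 2012). The next proof follows the pattern of the sub-Gaussian bound for lattice Gaussians (Banaszczyk, 1993), with reflection in place of Poisson summation.

**Lemma 1 (Validity).** $\mathrm{Halve}_f$ has rate $\alpha$ for $\mathbf k_f$. Every informative call satisfies $Z(f)\ge e^{-\ell/(4K)}$ and $Z(f)\ge c\sqrt{K/\ell}$.

*Proof.* We show that $\mathbb Ee^{\lambda\langle\sigma,f\rangle}\le\exp(\lambda^2\ell^{2-2\alpha}/2)$ for all $\lambda$. This gives rate $\alpha$ because $\ell\le|\mathcal S|$ and $\alpha\le1$. For $\ell<K$, the bound follows from Hoeffding's lemma and $\ell(2b)^2\le\ell K^{1-2\alpha}\le\ell^{2-2\alpha}$.

Let $\ell\ge K$ and $X=\langle\sigma,f\rangle/s(\ell)$. Under the uniform law, denoted by a subscript $0$, we have $X=\sum_{i\le\ell/2}\epsilon_id_i$ with independent fair signs $\epsilon_i$ and $|d_i|\le K^{-1/2}\le1$. Put $\eta=\Pr_0[|X|\le3]$. We claim that

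$$\Pr\nolimits_0[|X-y|\le1]\le\eta\quad\text{for all }y\in\mathbb R.\tag{1}$$

This is clear for $|y|\le2$, so by symmetry take $y>2$. A path of partial sums that ends in $[y-1,y+1]$ first reaches height at least $y/2$ at some value in $[y/2,y/2+1]$. Flipping all later signs is an injective map that moves the endpoint into $[-1,3]$. This proves (1).

Cover the line by intervals of length two centered at the points of $\lambda+2\mathbb Z$. Then (1) gives $\mathbb E_0\varphi(X-\lambda)\le3\eta$. Also $Z\ge e^{-9/2}\eta$. Under the law in Step 2, therefore,

$$\mathbb Ee^{\lambda X}=e^{\lambda^2/2}\,\mathbb E_0\varphi(X-\lambda)/Z\le e^{6+\lambda^2/2}.$$

For $|\lambda|\ge1$ this is at most $e^{7\lambda^2}$. For $|\lambda|\le1$, symmetry gives $\mathbb Ee^{\lambda X}\le1+\lambda^2\mathbb E\cosh X\le\exp(e^7\lambda^2)$. Since $2e^7<50^2$, the required bound follows.

Finally, $\mathbb E_0X^2\le\ell/(2K)$, so Jensen's inequality gives $Z\ge e^{-\ell/(4K)}$. By Chebyshev's inequality, an interval of length $O(\sqrt{\ell/K})$ carries half the mass of $X$. Hence (1) gives $\eta\gtrsim\sqrt{K/\ell}$. ∎

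In particular, rejection sampling implements Step 2 in expected time $O(\ell^{3/2})$. The hard instances thus use an efficient halving algorithm.

### A.2 Transcripts

Fix the random seed of the meta-procedure and the coins of all uninformative calls. These are independent of $f$, and all our bounds will be uniform in them. The run is then determined by the *transcript* $\omega=(\sigma_1,\dots,\sigma_q)$ of informative signings.

Let $S_t$ be the support of $\sigma_t$, let $\ell_t=|S_t|$, and let $Z_t$ be the normalizer of call $t$. Since $\ell_t\ge K$ and $\sum_t\ell_t^\tau\le T$,

$$\sum_t\ell_t\le N:=TK^{1-\tau}\qquad\text{and}\qquad q\le N/K.\tag{2}$$

Write $A$ for the support of the output weights, and let $V=A\cup\bigcup_tS_t$. Then $|V|\le N+m$.

Let $Q$ be the law of the transcript when all signings are uniform. By Lem. 1, its law under $\mathrm{Halve}_f$ satisfies

$$P_f(\omega)=Q(\omega)\prod_t\frac{\varphi(\langle\sigma_t,f\rangle/s(\ell_t))}{Z_t(f)}\ \le\ e^{N/(4K)}Q(\omega).\tag{3}$$

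### A.3 From test vectors to error

For a parameter $p\ge4$, draw $f(x)=bU_x$, where the $U_x$ are independent with density proportional to $(1-u^2)^p$ on $[-1,1]$. The next lemma is a van Trees argument (see Gill and Levit, 1995) in which the direction of perturbation is chosen after the transcript is known.

**Lemma 2 (Test vectors).** Fix $H>0$ and $D\ge0$. Suppose that, with probability at least $7/8$, the transcript admits a vector $h\in[0,1]^n$ such that

1. $h=1$ on $A$, $h=0$ outside $V$, and $\sum_xh(x)\le n/2$;
2. $\|h\|_2^2\le H$;
3. $\sum_t\ell_t^{2\alpha-2}\big(\langle\sigma_t,h\rangle^2+\ell_t^2/K\big)\le D$, where the sum omits those $t$ for which $h$ is constant on $S_t$.

Then, with probability at least $3/4$,

$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|^2\ge c/I,\qquad\text{where}\quad I=K^{2\alpha-1}\,p\,(N+m)^{2/p}H^{1-2/p}+D.$$

*Proof.* Let $\mathcal E$ be the set of transcripts in the hypothesis. Fix $\omega\in\mathcal E$ and its vector $h$. Let $\pi$ be the posterior density of $f$, which is $C^2$ on $\mathbb R^n$ and has compact support. The error $W(f)=\mathbb P_{\rm out}f-\mathbb P_{\rm in}f$ is linear in $f$. Because the output weights sum to one,

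$$\partial_hW=1-\frac1n\sum_xh(x)\ge\frac12.$$

Let $\overline W$ be $W$ clipped to $[-\varepsilon,\varepsilon]$. Use $\int\partial_h(\overline W\pi)=0$, then Cauchy–Schwarz, then $\int\partial_h^2\pi=0$, to obtain

$$\tfrac12\Pr[|W|\le\varepsilon\mid\omega]\le\varepsilon\big(\mathbb E_\pi(\partial_h\log\pi)^2\big)^{1/2}=\varepsilon\big(\mathbb E_\pi[-\partial_h^2\log\pi]\big)^{1/2}.\tag{4}$$

With $\chi(u)=2p(1+u^2)/(1-u^2)^2$, the likelihood (3) gives

$$-\partial_h^2\log\pi=\frac1{b^2}\sum_xh(x)^2\chi(U_x)+\sum_t\Big(\frac{\langle\sigma_t,h\rangle^2}{s(\ell_t)^2}+\partial_h^2\log Z_t\Big).\tag{5}$$

*The likelihood term.* If $h$ is constant on $S_t$, it is orthogonal to every signing of that call, so the $t$-th summand vanishes. Otherwise, $\varphi''\le1$ and Lem. 1 give

$$\partial_h^2\log Z_t\le\frac{\partial_h^2Z_t}{Z_t}\le\frac{\mathbb E_0\langle\sigma,h\rangle^2}{s(\ell_t)^2Z_t}\lesssim\frac{\ell_t\sqrt{\ell_t/K}}{s(\ell_t)^2}\le\frac{\ell_t^2}{K\,s(\ell_t)^2}.$$

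The sum over $t$ in (5) is thus at most $CD$.

*The prior term.* We have $\chi(u)\le4p(1-u^2)^{-2}$ and $\int_{-1}^1(1-u^2)^pdu\ge2/(p+1)$. Therefore

$$\mathbb E\chi(U_x)^{p/2}\le(p+1)(4p)^{p/2}\le(12p)^{p/2}.$$

If $x\notin V$, the likelihood (3) does not involve $f(x)$. So $P_f[x\notin V]$ does not depend on $f(x)$, and the event $\{x\in V\}$ is independent of $U_x$. Hence

$$\mathbb E\sum_{x\in V}\chi(U_x)^{p/2}\le(N+m)(12p)^{p/2}.$$

By Hölder's inequality and $0\le h\le1$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_xh(x)^2\chi(U_x)\Big]\le12p\,(N+m)^{2/p}H^{1-2/p}.$$

Averaging (4) over $\omega\in\mathcal E$ now gives $\Pr[\mathcal E,\,|W|\le\varepsilon]\le C\varepsilon\sqrt I$. Choose $\varepsilon$ to make this $1/8$. ∎

The probability in Lem. 2 includes the draw of $f$. After averaging over the seeds, some fixed $f$ satisfies the same conclusion. It remains to construct test vectors.

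## B Proof of Thm. 1: Lower Bound for All Meta-procedures

It suffices to prove the bounds $cm^{-\alpha}$ and $c\Delta$ on separate instances.

### B.1 The output-size term

This step uses the missed-cluster idea of Phillips and Tai (2020). Split the input into $2m$ equal groups, and let $f$ and $\mathrm{Halve}_f$ treat the members of each group as copies of one point. The meta-procedure then acts as a meta-procedure on $2m$ points.

Take $K=4m$, so that no call is informative and (2) holds with $0$ in place of $N$. Apply Lem. 2 on these $2m$ points with $p=4$, $h=\mathbf 1_A$, $H=m$, and $D=0$. It gives $I\lesssim m^{2\alpha}$.

### B.2 The cost of one level

For any $N\in[m,\min(n/4,T)]$, take $K=(T/N)^{1/(\tau-1)}\ge1$, in agreement with (2). Apply Lem. 2 with $p=4$, $h=\mathbf 1_V$, $H=2N$, and $D=0$. It gives

$$I\lesssim K^{2\alpha-1}N=1/\psi(N).$$

The choice $N=m$ proves the theorem for $\tau>2\alpha$. The choice $N=\min(n/4,T)$ proves it for $\tau<2\alpha$.

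### B.3 Adaptive calls are nearly orthogonal

If the signings were orthogonal, Bessel's inequality would give $\sum_t\langle\sigma_t,g\rangle^2/\ell_t\le\|g\|_2^2$ for every $g$. We need a substitute that holds for all bounded $g$ at once. Its proof uses a smooth potential of the kind common in online learning (see Rakhlin and Sridharan, 2017).

**Lemma 3 (Approximate Bessel inequality).** Let $J\ge1$, and suppose that $K\ge16J^2(N/m)^2$ and $m^2\ge24J^2N$. For every $f\in[-b,b]^n$, with $P_f$-probability at least $7/8$,

$$\sum_{t:\,|\langle\sigma_t,g\rangle|\ge\ell_t}\ell_t\ \le\ \|g\|_2^2+m\qquad\text{for all }g\in[0,J]^n.\tag{6}$$

*Proof.* Let $\Phi(y)=\max_{0\le u\le J}(uy-u^2/2)$. Then $\Phi(0)=0$, and $\Phi'$ is 1-Lipschitz with values in $[0,J]$.

Fix $\theta\in\{-1,0,1\}^{\lfloor N/K\rfloor}$ and put $Y_t=\sum_{i\le t}\theta_i\sigma_i$. Taylor's inequality gives

$$\sum_x\Phi(Y_q(x))\le\Xi_\theta+\frac12\sum_t\theta_t^2\ell_t,\qquad\Xi_\theta=\sum_t\theta_t\langle\sigma_t,\Phi'(Y_{t-1})\rangle,$$

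where $\Phi'$ acts coordinatewise.

Under $Q$, the variable $\Xi_\theta$ is a sum of at most $N/2$ fair signs with predictable coefficients in $[-J,J]$. Set $\kappa=m^2/(4J^2N)$. Azuma's inequality gives $Q[\Xi_\theta>m/2]\le e^{-\kappa}$.

The hypotheses say that $\kappa\ge6$ and $2N/K\le\kappa/2$. By a union bound and (3),

$$P_f[\Xi_\theta>m/2\text{ for some }\theta]\le3^{N/K}e^{N/(4K)}e^{-\kappa}\le e^{-\kappa/2}<1/8.$$

Suppose this event does not occur. Given $g$, let $\Lambda$ be the left side of (6). Take $\theta_t=\operatorname{sign}\langle\sigma_t,g\rangle$ for the indices in that sum, and $\theta_t=0$ otherwise. Then

$$\Lambda\le\langle Y_q,g\rangle\le\tfrac12\|g\|_2^2+\sum_x\Phi(Y_q(x))\le\tfrac12\big(\|g\|_2^2+m+\Lambda\big),$$

which rearranges to (6). ∎

### B.4 Constructing the levels

Let $\tau=2\alpha$ and $\rho=N_*/m$. Two cases are already covered.

- If $\rho<2^{20}$, then $\Delta^2\lesssim1/T=\psi(m)$, and App. B.2 applies.
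- If $T>m^3$, then $\Delta^2\le\log^2(2T)/T\lesssim T^{-2/3}\le m^{-2\alpha}$, and App. B.1 applies.

We may therefore assume that $2^{20}\le\rho\le m^2$. Set

$$J=\Big\lfloor\frac{\log_2\rho}{20}\Big\rfloor,\qquad N=16^Jm,\qquad K=(T/N)^{1/(\tau-1)}.$$

Then $N\le N_*/4$. Since $\tau\le2$,

$$K\ge T/N\ge2^{16J}\ge16J^2(N/m)^2,\qquad m^2/N\ge\sqrt\rho/16^J\ge2^{6J}\ge24J^2.$$

So Lem. 3 applies. Fix a transcript that satisfies (6). Starting from $g_0=0$, define for $j=0,\dots,J-1$

$$\mathcal B_j=\{t:|\langle\sigma_t,g_j\rangle|\ge\ell_t\},\qquad A_j=A\cup\bigcup_{t\in\mathcal B_j}S_t,\qquad g_{j+1}=g_j+\mathbf 1_{A_j}.$$

*Each call has bounded correlation with $g_J$.* If $t\in\mathcal B_j$, then $S_t\subseteq A_j$. The entries of $\sigma_t$ sum to zero, so $\langle\sigma_t,g_{j+1}\rangle=\langle\sigma_t,g_j\rangle$. If $t\notin\mathcal B_j$, the inner product has magnitude below $\ell_t$ and changes by at most $\ell_t/2$. By induction,

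$$|\langle\sigma_t,g_J\rangle|\le\tfrac32\ell_t\quad\text{for all }t.\tag{7}$$

*The norm grows at most geometrically.* Since $g_j\in[0,J]^n$, (6) gives $|A_j|\le\|g_j\|_2^2+2m$. Hence

$$\|g_{j+1}\|_2^2\le2\|g_j\|_2^2+2|A_j|\le4\|g_j\|_2^2+4m,$$

and so $\|g_J\|_2^2\le2\cdot4^Jm=2N/4^J$.

Now take $h=g_J/J\in[0,1]^n$. It equals one on $A$, vanishes outside $V$, and satisfies $\sum_xh(x)\le N+m\le n/2$. By the norm bound, we may take $H=2N/J^4$. By (7), $K\ge16J^2$, and $\sum_t\ell_t^{2\alpha}\le T$, we may take $D=3T/J^2$.

Since $K^{2\alpha-1}=T/N$, Lem. 2 with $p=4$ applies with

$$I\le\frac{4T}{N}\sqrt{2N\cdot\frac{2N}{J^4}}+\frac{3T}{J^2}=\frac{11T}{J^2}.$$

Finally, $J\asymp\log(2\rho)$, so $1/I\gtrsim\Delta^2$. ∎

## C Proof of Thm. 2: Lower Bound for Shallow Meta-procedures

Put $m=\sqrt n$, $M=2^Rm$, and $K=\sqrt T\,((\log n)/M)^{1/3}$. Then $1\le K\le\sqrt T$. Moreover, $q\le T/K^2$ and every $\ell_t\le\sqrt T$. Given a transcript, let $h$ minimize

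$$\mathcal C(h)=\frac12\|h\|_2^2+\frac1{2K}\sum_t\langle\sigma_t,h\rangle^2$$

over $h\in[0,1]^n$ with $h=1$ on $A$. The minimizer vanishes outside $V$. We show that $\mathcal C(h)\lesssim M$ with probability at least $7/8$.

### C.1 The dual expression

Let $\Phi(y)=\max_{0\le u\le1}(uy-u^2/2)$ and $G(y)=\Phi(y)-y$. The function $G$ is convex and 1-Lipschitz, with $G(0)=0$ and $G\ge-\frac12$.

Set $\theta_t=-\langle\sigma_t,h\rangle/K$ and $Y=\sum_t\theta_t\sigma_t$, so that $\nabla\mathcal C(h)=h-Y$. For $x\notin A$, optimality forces $h(x)$ to equal $Y(x)$ clipped to $[0,1]$. Using $\langle Y,h\rangle=-K\|\theta\|_2^2$ and $\sum_xY(x)=0$, we obtain

$$\mathcal C(h)=\frac12\|h\|_2^2-\langle Y,h\rangle-\frac K2\|\theta\|_2^2=\frac{|A|}2-\sum_{x\notin A}G(Y(x))-\frac K2\|\theta\|_2^2.$$

Define the truncations $G_i=\min(G,(2^i-1)/2)$ and $F(\theta)=\sum_xG_R\big(\sum_t\theta_t\sigma_t(x)\big)$. The points of $A$ contribute at most $m(2^R-1)/2$ to $F$. Therefore

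$$\mathcal C(h)\le\frac M2-F(\theta)-\frac K2\|\theta\|_2^2.\tag{8}$$

### C.2 Each round doubles the truncation level

For all real $y,z$ and all $i\ge1$,

$$\tfrac12\big(G_i(y+z)+G_i(y-z)\big)\ge G_{i-1}(y).\tag{9}$$

If neither value on the left is truncated, this follows from the convexity of $G$. Otherwise the left side is at least $\frac12\big(\frac{2^i-1}2-\frac12\big)=\frac{2^{i-1}-1}2$.

Now fix a deterministic $\theta\in\mathbb R^{\lfloor T/K^2\rfloor}$. Let $Y^{(i)}$ be the sum of $\theta_t\sigma_t$ over the first $i$ rounds, and let $F_i=\sum_xG_i(Y^{(i)}(x))$. Then $F_0=0$ and $F_R=F(\theta)$.

Under $Q$, given the earlier rounds, the pair signs of round $i$ are independent and fair. So (9) shows that $F_i$ has conditional mean at least $F_{i-1}$. Flipping one pair in call $t$ changes $F_i$ by at most $4|\theta_t|$. The moment generating function form of the bounded differences inequality, applied round by round, gives

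$$\mathbb E_Q\exp\Big(-\lambda F(\theta)-\lambda^2\sum_t\ell_t\theta_t^2\Big)\le1\quad\text{for }\lambda>0.$$

Take $\lambda=K/(2\sqrt T)$ and use $\ell_t\le\sqrt T$. Markov's inequality yields

$$Q\big[-F(\theta)-\tfrac K2\|\theta\|_2^2>y\big]\le e^{-\lambda y}.\tag{10}$$

### C.3 Completing the proof

Consider all vectors $\theta$ whose entries are multiples of $1/T$ in $[-\sqrt T,\sqrt T]$. There are at most $(3T^{3/2})^{T/K^2}$ of them. Apply (10), a union bound, and (3). With $P_f$-probability at least $7/8$, all of these vectors satisfy

$$-F(\theta)-\tfrac K2\|\theta\|_2^2\le\frac{C\,T^{3/2}\log n}{K^3}=CM.$$

The vector in (8) has $|\theta_t|\le\sqrt T$. Pad it with zeros and round it toward zero onto the grid. Its norm does not increase, and $F$ changes by at most $\sum_t\ell_t/T\le1$. Thus $\mathcal C(h)\lesssim M$ on the same event.

It follows that $\sum_xh(x)\le\sqrt n\,\|h\|_2\le n/2$, provided the constant in $2^R\le c\sqrt n$ is small enough. Since $T/K\le KM$, Lem. 2 applies with $H=CM$ and $D=CKM$.

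Choose $p=4\log n$, so that $(N+m)^{2/p}\lesssim1$. Then

$$I\lesssim KM\log n=\sqrt T\,M^{2/3}\log^{4/3}n.\qquad∎$$

## D Proof of Thm. 3: Error and Runtime of Budgeted Compress

We first record a dimension-free rule for combining errors, using the method of Pinelis (1994).

**Lemma 4 (Squared errors add).** Suppose a sequence is halved level by level, with each level divided into disjoint blocks of prescribed sizes. Suppose block $t$ contains a fraction $r_t$ of its level and is processed by a symmetrized $\nu_t$-accurate halving step. Then the whole procedure is $\nu$-accurate with $\nu^2=\sum_tr_t^2\nu_t^2$.

*Proof.* The kernel mean embedding of $\mathbb P_{\rm in}-\mathbb P_{\rm out}$ telescopes to $\sum_t\epsilon_tr_t\xi_t$. Here $\xi_t$ is the embedded error of step $t$ before symmetrization, and $\epsilon_t$ is a fresh fair sign.

For any vectors $u,z$ in a Hilbert space,

$$\tfrac12\big(\cosh\|u+z\|+\cosh\|u-z\|\big)\le\cosh\|u\|\,\cosh\|z\|.$$

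Indeed, $y\mapsto\cosh\sqrt y$ is convex. For fixed norms, the left side is therefore largest when $u$ and $z$ are parallel, and then equality holds.

Conditioning on the past at each step gives

$$\mathbb E\cosh\Big(\lambda\Big\|\sum_t\epsilon_tr_t\xi_t\Big\|\Big)\le\prod_te^{\lambda^2r_t^2\nu_t^2/2}.\qquad∎$$

We now bound the cost and the contribution to $\nu^2$ of each level of Alg. 1.

*Levels that call Halve.* Level $j$ costs $N_j\ell_j^{\tau-1}\le\beta_jT$, so the total cost is at most $T$. Its contribution is

$$\frac{\ell_j^{1-2\alpha}}{N_j}\lesssim N_j^{-2\alpha}+\frac{L_j^{1-2\alpha}}{N_j}=N_j^{-2\alpha}+\psi(N_j)\beta_j^{-\gamma}.\tag{11}$$

*Coin-flip levels.* A coin flip on one pair is 1-accurate, so such a level contributes at most $2/N_j$. If $j\le J$, then $L_j<2$, and the right side of (11) again bounds the contribution up to a constant. Levels with $j>J$ occur only if $T<n$. Together they contribute at most $2/N_J\le4/T\lesssim\Delta^2$.

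Summing over the levels and substituting the shares $\beta_j$ gives

$$\nu^2\lesssim m^{-2\alpha}+\Delta^2+\Big(\sum_{j=1}^J\psi(N_j)^{1/(1+\gamma)}\Big)^{1+\gamma}.$$

The sequence $\psi(N_j)$ is geometric with ratio $2^{\gamma-1}$. The last term is therefore $O(\psi(m))$ if $\tau>2\alpha$, exactly $J^2/T$ if $\tau=2\alpha$, and $O(\psi(N_*))$ if $\tau<2\alpha$. In each case it is $O(\Delta^2)$. ∎
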